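# Sharp thresholds for concentration when differences are bounded with high probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kutin (2002) calls a function of $m$ independent variables weakly difference-bounded if resampling any one variable moves it by more than $c$ with probability at most $\delta$. He proves concentration when $\delta$ is much smaller than $1/m$. We ask how large $\delta$ can be before concentration is lost altogether.

The threshold is $\delta=2/m$. If $\delta=\alpha/m$ with $\alpha\le2$, then two independent copies of the function lie within $\tau\gg c\sqrt m$ of each other with probability at least $(1-\alpha/2)^2-o(1)$, and this is optimal for every $\alpha$. Concentration about the median is lost earlier, at $\alpha=\ln2$, and we find the optimal bound there too. The main tool is an inequality for arbitrary product spaces which contains the Kahn–Kalai–Linial theorem for balanced functions. Its proof uses decision trees in place of hypercontractivity.

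## 1 Introduction

How often can a function of independent variables make a large jump and still be concentrated? McDiarmid's inequality covers the functions that never do.

Let $\omega$ be a random point of a product $\Omega=\prod_{k=1}^m\Omega_k$ of probability spaces, and let $\omega^{(k)}$ be obtained from $\omega$ by resampling the $k$th coordinate independently. For a random variable $X$ on $\Omega$, write $X^{(k)}=X(\omega^{(k)})$, and let $X'$ be an independent copy of $X$.

**Theorem 1.1 (McDiarmid [21])** *If $|X-X^{(k)}|\le c$ always holds for every $k$, then, for any $\tau>0$,*
$$\Pr(|X-\mathbf E(X)|\ge\tau)\le2\exp\left(-\frac{2\tau^2}{mc^2}\right).$$

Motivated by algorithmic stability [19], Kutin allowed the hypothesis to fail occasionally.

**Definition 1.2 (Kutin [18])** A real random variable $X$ on $\Omega$ is *weakly difference-bounded by* $(c,\delta)$ if $\Pr(|X-X^{(k)}|>c)\le\delta$ for every $k$.

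**Note 1.3** Kutin also imposes a worst-case bound $b$ on the differences. Our inequalities do not need one. Our extremal examples are bounded, so they meet his definition as well. Throughout, $C$ denotes a sufficiently large absolute constant, not always the same one.

Kutin's main theorems concern exponentially small $\delta$. For $c=0$, he also proves a bound that reaches much larger $\delta$.

**Theorem 1.4 (Kutin [18, proof of Lemma 5.2])** *If $X$ is weakly difference-bounded by $(0,\alpha/m)$, then $\Pr(X=X')\ge1-\alpha$.*

This says nothing once $\alpha\ge1$. In the other direction, the maximum of $m$ independent uniform variables changes with probability $2/(m+1)$ when one of them is resampled, and a function of the maximum can have any law. So nothing can be said at $\alpha=2$.

We show that concentration survives for every $\alpha<2$, and we determine how much of it survives.

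**Theorem 1.5** *Let $X$ be weakly difference-bounded by $(c,\alpha/m)$, where $0\le\alpha\le2$. Let $2\le r\le m$ and $\tau\ge rc\sqrt m$. Then*
$$\Pr(|X-X'|\le\tau)\ge\left(1-\frac\alpha2\right)^2-\frac C{\ln r}.$$

When $c=0$ we may take $r=m$ and $\tau=0$.

Concentration about the median has a threshold of its own. For $0\le\alpha\le\ln2$, let $\rho(\alpha)$ be the solution in $[\frac12,1]$ of $2\rho\ln(1/\rho)=\alpha$.

**Theorem 1.6** *In the setting of Theorem 1.5, suppose that $\alpha\le\ln2-C/\ln r$. Then, for any median $M$ of $X$,*
$$\Pr(|X-M|\le\tau)\ge\rho(\alpha)-\frac C{\ln r}.$$

Our third result describes how the heaviest interval of length $\tau$ empties as $\alpha$ approaches 2.

**Theorem 1.7** *In the setting of Theorem 1.5, let $Q=\sup_a\Pr(a\le X\le a+\tau)$. Then*
$$Q\ln\frac eQ\ge\frac{2-\alpha}C-\frac C{\ln r}.$$

**Note 1.8** Functions of the maximum show that these results are sharp (see Section 5).

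- For no $\alpha$ can $(1-\alpha/2)^2$ or $\rho(\alpha)$ be replaced by a larger number.
- For every $\alpha>\ln2$, the probability in Theorem 1.6 can be arbitrarily small. The guaranteed mass near the median therefore drops from $\frac12$ to $0$ at $\ln2$.
- For small $\varepsilon=2-\alpha$, the least possible $Q$, as $r\to\infty$, is of order $\varepsilon/\ln(1/\varepsilon)$.

**Remark 1.9** Let $\delta_k=\Pr(X\ne X^{(k)})$. Kutin's argument gives $\Pr(X\ne X')\le\sum_k\delta_k$, and so does the Efron–Stein inequality [9] applied to the level sets of $X$. Equality holds when $X$ depends on one coordinate. Any improvement must therefore use that each $\delta_k$ is small. We know of no earlier result giving any concentration for $1\le\alpha<2$.

There are many later extensions of McDiarmid's inequality. The moment inequalities of Boucheron, Bousquet, Lugosi and Massart [5] depend on the size of the exceptional jumps. Warnke [23] and Combes [8] assume a Lipschitz condition on a good set. Kontorovich [17], Maurer and Pontil [20], and recent work on heavy tails (see [10]) control each difference uniformly in the other coordinates.

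The closest results concern influences. The theorem of Kahn, Kalai and Linial [14] and its extensions to product spaces [6, 16] force a large total influence when all influences are small. That conclusion fails for the $\delta_k$, as the maximum shows. Friedgut and Bourgain [11], Hatami [13], and Keevash, Lifshitz, Long and Minzer [15] describe the structure of Boolean functions with bounded total influence, but do not determine its least value. Theorem 5.3 does so when the $\delta_k$ are small. The extremal sets are familiar from the monotone setting of Bollobás and Thomason [4], and from the symmetric setting of Ahlswede and Katona [1] and Harper [12]. We assume neither monotonicity nor symmetry, and our functions may take many values.

Section 2 introduces a class of convex potentials, which we call admissible, and illustrates their use. Section 3 constructs three of them, one for each main theorem. In Section 4 we prove a general inequality for admissible functions and deduce Theorems 1.5–1.7. Section 5 treats the case $c=0$ and the extremal examples, and Section 6 lists open questions.

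## 2 Preliminaries

### 2.1 Differences and guesses

We let the failure probability depend on the coordinate.

**Definition 2.1** We call $X$ *weakly difference-bounded by* $(c,\{\delta_k\})$ if $\Pr(|X-X^{(k)}|>c)\le\delta_k$ for every $k$.

Write $[n]=\{1,\dots,n\}$. Let $\Sigma_n$ be the simplex of probability vectors in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. We use the total variation norm $\|v\|=\frac12\sum_i|v_i|$, and write $\|v\|_p$ for the usual $\ell_p$ norms. If the entries of $v$ lie in an interval of length 1, then
$$|\langle v,y-x\rangle|\le\|y-x\|\qquad\text{for all }x,y\in\Sigma_n.\tag{1}$$

**Definition 2.2** Let $Y\colon\Omega\to\Sigma_n$, and fix a tolerance $\epsilon\ge0$. A *guess for coordinate $k$* is a random variable $Y_k$ with values in $\Sigma_n\cup\{\text{pass}\}$. It may depend on all coordinates except the $k$th, and on auxiliary randomness independent of $\omega$. The guess is *wrong* if it does not pass and $\|Y-Y_k\|>\epsilon$. It *fails* if it passes or is wrong.

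### 2.2 Decision trees

A *decision tree* reads distinct coordinates of $\omega$ one at a time. Whether it stops, and which coordinate it reads next, are measurable functions of the values read so far and of an independent random seed. Given what has been read, the unread coordinates keep their product law.

We need a form of the inequality of O'Donnell, Saks, Schramm and Servedio, and we include their short argument.

**Lemma 2.3 ([22])** *Let a decision tree read coordinate $j$ with probability $\pi_j$, and let $\mathcal G$ be generated by its seed and by what it reads. Let $F$ be a bounded function, with values in a finite-dimensional normed space, of $\omega$ and of auxiliary randomness independent of $\omega$ and the seed. Then*
$$\mathbf E\|\mathbf E(F\mid\mathcal G)-\mathbf E(F)\|\le\sum_j\pi_j\,\mathbf E\|F-F^{(j)}\|.$$

**Proof:** By Jensen's inequality we may fix the seed and the auxiliary randomness. Let $j_1,\dots,j_T$ be the coordinates read on input $\omega$. Let $\chi$ be an independent copy of $\omega$, and let $\psi_t$ agree with $\chi$ on $j_1,\dots,j_t$ and with $\omega$ elsewhere. Then $\psi_T$ has the law of $\omega$ and is independent of $\mathcal G$. So the left side is at most
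$$\mathbf E\|F(\omega)-F(\psi_T)\|\le\mathbf E\sum_{t\le T}\|F(\psi_{t-1})-F(\psi_t)\|.$$
The first $t-1$ values read determine the event $\{t\le T,\ j_t=j\}$. Given these values, on that event, $(\psi_{t-1},\psi_t)$ has the law of $(\omega,\omega^{(j)})$. Now sum over $t$ and $j$. ■

### 2.3 Admissible functions

**Definition 2.4** A function $A\colon\Sigma_n\to\mathbb R$ is *admissible* if $A(e_i)=1$ for all $i$, and for each $x\in\Sigma_n$ there is a vector $\gamma^x\in[0,1]^n$ such that
$$0\le A(y)-A(x)-\langle\gamma^x,y-x\rangle\le\|y-x\|\qquad\text{for all }y\in\Sigma_n.\tag{2}$$

An admissible function is convex. By (1), it is 1-Lipschitz and hence nonnegative. After a small perturbation, the error in (2) is also quadratic at short distances.

**Lemma 2.5** *Let $A$ be admissible and $0<\lambda<1$. There is a function $\tilde A$ with $|\tilde A-A|\le\lambda$ such that, for every random point $Z\in\Sigma_n$ with mean $x$,*
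$$\mathbf E\tilde A(Z)-\tilde A(x)\le\mathbf E\min\left\{\|Z-x\|,\ \frac{2n}\lambda\|Z-x\|^2\right\}.$$

**Proof:** Let $\zeta$ be uniform on $\Sigma_n$. Put $\tilde x=(1-\lambda)x+\lambda\zeta$ and $\tilde A(x)=\mathbf EA(\tilde x)$. Then $|\tilde A-A|\le\lambda$. Define
$$D(y,x)=\tilde A(y)-\tilde A(x)-(1-\lambda)\,\mathbf E\langle\gamma^{\tilde x},y-x\rangle.$$
The last integrand is measurable, since almost everywhere it is a directional derivative of $A$. By (2), $0\le D(y,x)\le\|y-x\|$.

The point $\tilde x$ is uniform on $\{z\in\Sigma_n:z\ge(1-\lambda)x\}$, a copy of $\Sigma_n$ scaled by $\lambda$. The copies belonging to $x$ and $y$ meet in a copy scaled by $\lambda-(1-\lambda)\|y-x\|$, if this number is positive. So the laws of $\tilde x$ and $\tilde y$ are within $n\|y-x\|/\lambda$ in total variation. By (1),
$$D(y,x)\le D(y,x)+D(x,y)=(1-\lambda)\,\mathbf E\langle\gamma^{\tilde y}-\gamma^{\tilde x},y-x\rangle\le\frac{2n}\lambda\|y-x\|^2.$$
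Finally, $\mathbf E\tilde A(Z)-\tilde A(x)=\mathbf ED(Z,x)$. ■

### 2.4 A leave-one-out inequality

We first show how Definition 2.4 is used when the guesses never pass. Proving an isoperimetric inequality from a one-step inequality for a potential is a standard method; see, for example, Bobkov [3].

**Theorem 2.6** *Let $X,X_1,\dots,X_m\colon\Omega\to[n]$, where $X_k$ does not depend on the $k$th coordinate. Let $x\in\Sigma_n$ be the law of $X$. For every admissible $A$,*
$$1-A(x)\le\sum_k\Pr(X\ne X_k).$$

**Proof:** Let $y_k$ and $g_k$ be the conditional laws of $X$ and $X_k$ given the first $k$ coordinates. Then $g_k$ depends only on the first $k-1$ of them. Fix those, and let $\mathbf E_k$ average over the $k$th. The two halves of (2) give
$$\mathbf E_kA(y_k)\le A(g_k)+\langle\gamma^{g_k},y_{k-1}-g_k\rangle+\mathbf E_k\|y_k-g_k\|\le A(y_{k-1})+\mathbf E_k\|y_k-g_k\|.$$
We have $\mathbf E\|y_k-g_k\|\le\Pr(X\ne X_k)$. Summing over $k$ finishes the proof, since $y_0=x$ and $A(y_m)=1$. ■

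If $X$ is the maximum, then the maximum of the other coordinates is a wrong guess with probability about $\delta_k/2$. For a general function, the best guess can be wrong with probability $\delta_k$. In Section 4 we recover the factor $\frac12$ by letting the guesses pass, and showing that passes cost almost nothing.

## 3 Three admissible functions

Define $\beta(u)=u\ln(1/u)$ on $[\frac12,1]$, and extend it to $[0,1]$ by $\beta(u)=\beta(1-u)$. This function is concave and vanishes at 0 and 1.

**Lemma 3.1** *The function $A(x)=1-\frac12\sum_i\beta(x_i)$ is admissible.*

**Proof:** Let $\beta'$ be the derivative, taken from the right at $\frac12$. Then $|\beta'|\le1$. We claim that
$$0\le\beta(u)+\beta'(u)(v-u)-\beta(v)\le|v-u|\qquad(u,v\in[0,1]).$$
By symmetry, assume $u\ge\frac12$. The middle expression is nonnegative, convex in $v$, and zero at $v=u$. So it suffices to check $v=0$ and $v=1$. At $v=0$ it equals $u$. At $v=1$ it equals $\ln(1/u)-(1-u)$, which is at most $1-u$ because $\ln(1/u)\le(1-u)/u$.

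Summing the claim over the coordinates gives (2), with $\gamma^x_i=(1-\beta'(x_i))/2$. ■

The other two potentials are support functions. For $\gamma,\gamma'\in[0,1]^n$, define
$$\theta=1-\max_i(\gamma'_i-\gamma_i),\qquad d_i=\max\{\gamma'_i-\gamma_i,\,-\theta\},\qquad U=\{i:\gamma_i-\gamma'_i>\theta\}.\tag{3}$$
Let $j$ be an index with $\gamma'_j-\gamma_j=1-\theta$. Note that $\theta\ge0$ and $j\notin U$.

**Lemma 3.2** *Let $\Gamma\subseteq[0,1]^n$ be compact and contain $e_1,\dots,e_n$, and let $A(x)=\max_{\gamma\in\Gamma}\langle\gamma,x\rangle$. Suppose that $\langle d,x\rangle\le0$ whenever $\gamma$ attains this maximum, $\gamma'\in\Gamma$, and $U\ne\emptyset$. Then $A$ is admissible.*

**Proof:** Let $\gamma$ and $\gamma'$ be maximizers for $x$ and $y$, and take $\gamma^x=\gamma$. If $U=\emptyset$, then $d=\gamma'-\gamma$, so $\langle d,x\rangle\le0$ in that case too. The middle of (2) equals $\langle\gamma'-\gamma,y\rangle\ge0$. The entries of $d$ lie in $[-\theta,1-\theta]$, so (1) gives
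$$\langle\gamma'-\gamma,y\rangle\le\langle d,y\rangle\le\langle d,y-x\rangle\le\|y-x\|.\qquad■$$

Let $\Gamma_0=\{\gamma\ge0:\|\gamma\|_2\le1\}$. For $\gamma\in\Gamma_0$, put $\sigma(\gamma)=1-\|\gamma\|_3^3$. We abbreviate $\sigma(\gamma)$ and $\sigma(\gamma')$ to $\sigma$ and $\sigma'$.

**Lemma 3.3** *Let $\gamma,\gamma'\in\Gamma_0$, and suppose $U\ne\emptyset$. Then*
$$2\sum_i\gamma_id_i\le\|\gamma'\|_2^2-\|\gamma\|_2^2,\qquad 3\sum_i\gamma_i^2d_i\le\sigma-\sigma'-\frac\sigma8.$$

**Proof:** Since $U\ne\emptyset$, we have $\theta<1$. For $p\in\{2,3\}$, let
$$Z_p=\sum_i\left((\gamma_i')^p-\gamma_i^p-p\gamma_i^{p-1}d_i\right).$$
We must show that $Z_2\ge0$ and $Z_3\ge\sigma/8$.

The terms with $i\notin U$ are nonnegative by convexity, and the $j$th term is at least $(1-\theta)^p$. A term with $i\in U$ is at least $p\theta\gamma_i^{p-1}-\gamma_i^p\ge(p\theta-1)\gamma_i^p$. Hence
$$Z_p\ge(1-\theta)^p+(p\theta-1)\sum_{i\in U}\gamma_i^p,\qquad\text{where}\quad\theta^p\le\sum_{i\in U}\gamma_i^p\le\|\gamma\|_p^p.$$
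Since $1-2\theta\le(1-\theta)^2$, this gives $Z_2\ge0$. For $Z_3$ there are three ranges.

- If $\theta\le\frac13$, then $1-3\theta\le(1-\theta)^3$ gives $Z_3\ge\sigma(1-\theta)^3\ge\sigma/8$.
- If $\frac13\le\theta\le\frac12$, then $Z_3\ge(1-\theta)^3\ge\frac18$.
- If $\theta\ge\frac12$, then $Z_3\ge\frac12\left((1-\theta)^3+\theta^3\right)\ge\frac18$. ■

**Corollary 3.4** *The function $A(x)=\|x\|_2$ is admissible.*

**Proof:** Apply Lemma 3.2 to $\Gamma_0$. The maximizer is $\gamma=x/\|x\|_2$, and Lemma 3.3 gives $\langle d,\gamma\rangle\le0$. ■

With this potential, Theorem 2.6 becomes an inequality with no error term:
$$\sum_k\Pr(X\ne X_k)\ge1-\sqrt{\Pr(X=X')}.$$

At the uniform vector, $\|x\|_2=n^{-1/2}$. Theorem 1.7 requires a potential which is $O((\ln n)/n)$ there. Let $x_1^*\ge\dots\ge x_n^*$ be the entries of $x$ in decreasing order.

**Lemma 3.5** *For every $n$ there is an admissible $A$ on $\Sigma_n$ with $A(x)\le C\sum_ix_i^*/i$.*

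**Proof:** Let $L=400$, and define the concave increasing function
$$G(u)=2+\int_0^u\min\{z^{-1/2},L/z\}\,dz.$$
Thus $G(u)=2+2\sqrt u$ for $u\le L^2$, and $G'(u)=L/u$ for $u\ge L^2$. Write $\gamma(S)=\sum_{i\in S}\gamma_i$, and let $A$ be the support function of
$$\Gamma=\{\gamma\in\Gamma_0:\ \gamma(S)\le G(|S|\,\sigma(\gamma))\text{ for all }S\subseteq[n]\}.$$
This set is compact, contains every $e_i$, and is defined by convex constraints. Any $k$ entries of a vector in $\Gamma$ sum to at most $G(k)\le C\sum_{i\le k}1/i$. Summation by parts gives the stated bound on $A$.

We verify the hypothesis of Lemma 3.2. Let $\gamma,\gamma'\in\Gamma$ with $U\ne\emptyset$. It is enough to show that each constraint that is tight at $\gamma$ is differentiable there, with nonpositive derivative in the direction $d$. Indeed, the point $\gamma^0=(\frac1{2n},\dots,\frac1{2n})$ satisfies all the constraints strictly. So $d+\varepsilon(\gamma^0-\gamma)$ then points into $\Gamma$ for every $\varepsilon>0$. If $\gamma$ is a maximizer for $x$, letting $\varepsilon\to0$ gives $\langle d,x\rangle\le0$.

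If $\gamma_i=0$, then $d_i\ge0$. If $\|\gamma\|_2=1$, then $\langle\gamma,d\rangle\le0$ by Lemma 3.3. It remains to consider a set $S$, of size $k$, with $\gamma(S)=G(k\sigma)$.

The largest entry of $\gamma$ is at least $\|\gamma\|_3^3=1-\sigma$, so the squares of the other entries sum to at most $2\sigma$. Therefore
$$\gamma(V)\le1+\sqrt{2|V|\sigma}\qquad\text{for all }V\subseteq[n].\tag{4}$$
In particular, tightness forces $k\sigma>L^2$. The constraint is thus differentiable at $\gamma$, and we must prove
$$d(S)+\frac{LT}\sigma\le0,\qquad\text{where }T=3\sum_i\gamma_i^2d_i.\tag{5}$$

*Case 1: $\theta\ge\sigma/50$.* By concavity,
$$\gamma'(S)-\gamma(S)\le G(k\sigma')-G(k\sigma)\le\frac{L(\sigma'-\sigma)}\sigma.$$
By (3) and (4),
$$d(S)-\gamma'(S)+\gamma(S)\le\sum_{i\in U}(\gamma_i-\theta)\le1+\sqrt{2|U|\sigma}-|U|\theta\le1+\frac\sigma{2\theta}\le26.$$
By Lemma 3.3, the left side of (5) is at most $26-L/8<0$.

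In the remaining cases $\theta<\sigma/50$. Since $\gamma'_j=1-\theta+\gamma_j$, we have
$$\gamma_j\le\theta,\qquad\sum_{i\ne j}(\gamma'_i)^2\le2\theta,\qquad\sigma'\le3\theta.$$
If $d_i>0$, then $\gamma_i^2d_i\le\gamma_i(\gamma_i'-\gamma_i)\le(\gamma_i')^2/4$. Using this for $i\neq j$ gives $T\le3(\theta^2+\theta/2)\le2\theta$. Hence
$$\frac{LT}\sigma\le\frac{2L\theta}{\sigma}\le\min\left\{16,\ \frac{2k\theta}L\right\}.\tag{6}$$
Also, since $S$ is tight, every $V\subseteq S$ satisfies
$$\gamma(S\setminus V)\ge G(k\sigma)-G(|V|\sigma).\tag{7}$$

*Case 2: $\theta<\sigma/50$ and $k\theta\le L/2$.* By (7), each $i\in S$ has $\gamma_i\ge\sigma G'(k\sigma)=L/k>\theta$. So $j\notin S$. For $i\in S$,
$$\gamma'_i-\gamma_i\le\gamma_i'-\frac L{2k}-\theta\le\frac{k(\gamma'_i)^2}{2L}-\theta,$$
and the last expression also bounds $d_i$. Summing gives $d(S)\le k\theta/L-k\theta\le-2k\theta/L$, and (5) follows from (6).

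*Case 3: $\theta<\sigma/50$ and $k\theta>L/2$.* Here we use $d_i\le\gamma'_i-\min\{\gamma_i,\theta\}$. First,
$$\gamma'(S)\le G(3k\theta)=2+\int_0^{k\theta}\min\{\sqrt{3/z},\,L/z\}\,dz.\tag{8}$$
Next, apply (7) to $V=\{i\in S:\gamma_i>\theta\}$. Substituting $z=s\theta$ in the second step,
$$\sum_{i\in S}\min\{\gamma_i,\theta\}\ge|V|\theta+\int_{|V|}^k\min\{\sqrt{\sigma/s},\,L/s\}\,ds\ge\int_0^{k\theta}\min\{1,\sqrt{50/z},\,L/z\}\,dz.\tag{9}$$
For $z\ge50$, the last integrand in (9) is at least the integrand in (8). On $[0,50]$, the former integrates to 50 and the latter to less than 25. So $d(S)\le2+25-50<-16$, and (5) follows from (6). ■

## 4 Weakly difference-bounded functions

We now prove the general inequality. As in Theorem 2.6, a wrong guess costs 1. A pass is cheaper by a logarithmic factor.

**Theorem 4.1** *Let $0<\kappa\le\frac13$ and $n\le\kappa^{-1/4}$, and let $A$ be admissible on $\Sigma_n$. Let $Y\colon\Omega\to\Sigma_n$, and let $Y_1,\dots,Y_m$ be guesses with tolerance $\epsilon\le\kappa/\sqrt m$. Suppose that $Y_k$ is wrong with probability $w_k$ and fails with probability $s_k\le\kappa$. Put $I=\sum_ks_k$. Then*
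$$\mathbf EA(Y)-A(\mathbf EY)\le\sum_kw_k+\frac{C(1+I)}{\ln(1/\kappa)}.$$

Although each guess rarely fails, revealing some coordinates may make a particular guess likely to fail. We deal with this by revealing such coordinates at once, and then using Lemma 2.3 to show that this adds little to the cost of the step that led to them. Reading the most influential coordinate first is a familiar device; see, for example, [2].

**Proof:** Put $\ell=\ln(1/\kappa)>1$, and let $\tilde A$ be given by Lemma 2.5 with $\lambda=1/\ell$.

*Step 1: the order.* We reveal all $m$ coordinates, one per step. The auxiliary randomness is never revealed. Let $\mathcal F_t$ be the information after $t$ steps.

At step $t$, reveal the unread coordinate $k_t$ whose guess is most likely to fail given $\mathcal F_{t-1}$, breaking ties by index. Let $\hat s_t$ and $\hat w_t$ be the conditional probabilities, given $\mathcal F_{t-1}$, that this guess fails and that it is wrong. Since $k_t$ is $\mathcal F_{t-1}$-measurable and each coordinate is revealed once,
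$$\mathbf E\sum_t\hat s_t=I,\qquad\mathbf E\sum_t\hat w_t=\sum_kw_k.\tag{10}$$

Let $N(\eta)$ be the expected number of steps with $\hat s_t>\eta$. Then $\int_0^1N(\eta)\,d\eta=I$. Since $\int_\kappa^{\sqrt\kappa}d\eta/\eta=\ell/2$, we can fix $\eta\in[\kappa,\sqrt\kappa]$ with
$$\eta N(\eta)\le\frac{2I}\ell.\tag{11}$$
Call step $t$ *light* if $\hat s_t\le\eta$, and *heavy* otherwise. The first step is light. So the steps fall into *rounds*, each consisting of a light step and the maximal run of heavy steps after it. Whether a step is light is known before it is taken, so rounds end at stopping times.

*Step 2: one round.* Suppose step $t$ is light, and condition on $\mathcal F_{t-1}$ throughout this part. Write $k=k_t$, $s=\hat s_t$ and $w=\hat w_t$. Let $\mathcal G$ be the information at the end of the round, and let $h$ be the expected number of heavy steps in the round. Put $y=\mathbf E(Y)$ and $y^*=\mathbf E(Y\mid\mathcal G)$.

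For each unread $j$, the guess $Y_j$ fails with probability at most $\eta$. If it fails neither at $\omega$ nor at $\omega^{(j)}$, then $\|Y-Y^{(j)}\|\le2\epsilon$. Since $\epsilon\le\eta$,
$$\mathbf E\|Y-Y^{(j)}\|\le2\epsilon+2\eta\le4\eta.\tag{12}$$

Let $W$ be the event that $Y_k$ is wrong at $\omega$, and let $B$ be the event that $Y_k$ fails at $\omega^{(k)}$. These have probabilities $w$ and $s$. Whether $Y_k$ passes does not depend on the $k$th coordinate, so
$$\|Y-Y^{(k)}\|\le2\epsilon+\mathbf 1_W+\mathbf 1_B.\tag{13}$$

Neither $Y^{(k)}$ nor $B$ depends on $\omega_k$. The heavy steps of the round form a decision tree on the other unread coordinates, with seed $\omega_k$, which reads $h$ coordinates on average. So Lemma 2.3 applies to both $Y^{(k)}$ and $\mathbf 1_B$. For the first we use (12). For the second, resampling a coordinate changes $\mathbf 1_B$ with probability at most $2s\le2\eta$. We get
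$$\mathbf E\|\mathbf E(Y^{(k)}\mid\mathcal G)-y\|\le4\eta h,\qquad\mathbf E|\Pr(B\mid\mathcal G)-s|\le2\eta h.$$
Define
$$V=\Pr(W\mid\mathcal G)+|\Pr(B\mid\mathcal G)-s|+\|\mathbf E(Y^{(k)}\mid\mathcal G)-y\|.$$
Then $\mathbf E(V)\le w+6\eta h$. By (13), $\|y^*-y\|\le V+s+2\epsilon$.

If $V\ge\ell(s+2\epsilon)$, then $\|y^*-y\|\le(1+1/\ell)V$. Otherwise $\|y^*-y\|\le2\ell(s+2\epsilon)$. Use the linear bound of Lemma 2.5 in the first case and the quadratic bound in the second:
$$\mathbf E\tilde A(y^*)-\tilde A(y)\le\left(1+\frac1\ell\right)(w+6\eta h)+8n\ell^3(s+2\epsilon)^2.\tag{14}$$

*Step 3: summing.* Add (14) over the rounds and take expectations. The left sides telescope to $\mathbf E\tilde A(Y)-\tilde A(\mathbf EY)$. In a light step, $(s+2\epsilon)^2\le2\sqrt\kappa\,s+8\epsilon^2$, and there are at most $m$ light steps. By (10), (11) and $|\tilde A-A|\le1/\ell$,
$$\mathbf EA(Y)-A(\mathbf EY)\le\frac2\ell+\left(1+\frac1\ell\right)\left(\sum_kw_k+\frac{12I}\ell\right)+8n\ell^3\left(2\sqrt\kappa\,I+8\kappa^2\right).$$
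The theorem follows, because $\sum_kw_k\le I$, $n\le\kappa^{-1/4}$, and $\kappa^{1/4}\ell^4$ is bounded. ■

**Remark 4.2** Let $Y$ encode an event of probability $p$. Let $Y_k$ name the value of $Y$ when the other coordinates determine it almost surely, and pass otherwise. Then $w_k=0$, and $s_k$ is the influence of coordinate $k$ in the sense of [6, 14]. With Lemma 3.1, Theorem 4.1 gives
$$1+I\ge\frac{\beta(p)}C\ln\frac1{\max_ks_k}.$$
For $p$ bounded away from 0 and 1, some influence is therefore at least of order $(\ln m)/m$. This recovers the theorems of [14] and [6] in the balanced case.

The factor $\frac12$ comes from a guess which resamples twice, and passes unless the two outcomes agree.

**Corollary 4.3** *Let $\kappa$, $n$, $A$, $Y$ and $\epsilon$ be as in Theorem 4.1. Suppose that $\Pr(\|Y-Y^{(k)}\|>\epsilon/2)\le\delta_k\le2\kappa/3$ for every $k$. Then*
$$\mathbf EA(Y)-A(\mathbf EY)\le\frac12\sum_k\delta_k+\frac{C\left(1+\sum_k\delta_k\right)}{\ln(1/\kappa)}.$$

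**Proof:** Let $Y^1$ and $Y^2$ be the values of $Y$ after two independent resamplings of coordinate $k$. Let $Y_k$ pass if $\|Y^1-Y^2\|>\epsilon/2$, and put $Y_k=Y^1$ otherwise. This guess is wrong on the event
$$\{\|Y-Y^1\|>\epsilon,\ \|Y^1-Y^2\|\le\epsilon/2\}.$$
The triple $(Y,Y^1,Y^2)$ is exchangeable, so swapping $Y$ and $Y^1$ gives an event of the same probability. The two events are disjoint by the triangle inequality, and both imply $\|Y-Y^1\|>\epsilon$. Hence $w_k\le\delta_k/2$ and $s_k\le3\delta_k/2$. Apply Theorem 4.1. ■

To treat a real $X$, we cut the line into labelled intervals and blur their endpoints.

**Theorem 4.4** *Let $r\ge2$, and let $X$ be weakly difference-bounded by $(c,\{\delta_k\})$, where $\delta_k\le2/r$ and $\sum_k\delta_k\le\alpha\le2$. Let $\tau>0$ satisfy $\tau\ge rc\sqrt m$. Let $f\colon\mathbb R\to[n]$ be a step function, with $n\le r^{1/9}$, and let $x$ be the law of $f(X)$. Let $q$ be the probability that $f$ is not constant on $[X,X+\tau/\sqrt r]$. Then, for every admissible $A$,*
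$$A(x)\ge1-\frac\alpha2-2q-\frac C{\ln r}.$$

**Proof:** Since $A\ge0$, we may assume that $r$ is large. Put $v=\tau/\sqrt r$, and let
$$Y=\frac1v\int_0^ve_{f(X+u)}\,du.$$
Then $\|Y-Y^{(k)}\|\le|X-X^{(k)}|/v$, and $c/v\le1/\sqrt{rm}$. So Corollary 4.3 applies with $\kappa=2/\sqrt r$ and $\epsilon=\kappa/\sqrt m$.

With probability at least $1-q$ we have $Y=e_{f(X)}$. Hence $\mathbf EA(Y)\ge1-q$ and $\|\mathbf EY-x\|\le q$. The result follows because $A$ is 1-Lipschitz. ■

We now prove the main theorems. The proofs use only the hypotheses on $X$ in Theorem 4.4, so they also cover unequal $\delta_k$. We may assume that $r$ is large, by increasing $C$. We may also assume $\tau>0$, since all three quantities to be bounded are right-continuous in $\tau$.

**Proof of Theorem 1.5:** Cut $\mathbb R$ into cells $[a+i\tau,a+(i+1)\tau)$, $i\in\mathbb Z$. By averaging over $a\in[0,\tau)$, choose $a$ so that $[X,X+\tau/\sqrt r]$ meets two cells with probability at most $1/\sqrt r$.

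Let $n=\lfloor r^{1/9}\rfloor$, and label the cells independently and uniformly from $[n]$. Two distinct cells get the same label with probability $1/n$. So some labelling $f$ satisfies
$$\|x\|_2^2=\Pr(f(X)=f(X'))\le\Pr(|X-X'|\le\tau)+\frac1n.$$
Theorem 4.4 and Corollary 3.4 give $\|x\|_2\ge1-\alpha/2-C/\ln r$, and the result follows. ■

**Proof of Theorem 1.6:** Let $f$ take the values $1,2,3$ on $(-\infty,M-a)$, $[M-a,M+a]$ and $(M+a,\infty)$. By averaging, choose $a\in[0,\tau]$ so that $q\le2/\sqrt r$. Theorem 4.4 and Lemma 3.1 give
$$\beta(x_1)+\beta(x_2)+\beta(x_3)\le\alpha':=\alpha+\frac{C_0}{\ln r}$$
for an absolute constant $C_0$. Take $C\ge2C_0$, so that $\alpha'<\ln2$.

Since $M$ is a median, $x_1,x_3\le\frac12$. By concavity, $\beta(u)\ge u\ln2$ on $[0,\frac12]$. If $x_2\le\frac12$, the left side would be at least $\ln2$; so $x_2>\frac12$. Concavity also gives $\beta(x_1)+\beta(x_3)\ge\beta(x_1+x_3)=\beta(x_2)$. Thus $2x_2\ln(1/x_2)\le\alpha'$.

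The derivative of $2u\ln(1/u)$ is below $-\frac12$ on $[\frac12,1]$. Therefore
$$\Pr(|X-M|\le\tau)\ge x_2\ge\rho(\alpha')\ge\rho(\alpha)-\frac{2C_0}{\ln r}.\qquad■$$

**Proof of Theorem 1.7:** Use the cells and the $n$ from the proof of Theorem 1.5. Each cell has mass at most $Q$. Enumerate the cells, and give each in turn the label with the least mass so far. That mass is at most $1/n$, so every label ends with mass at most $p=\min\{1,Q+1/n\}$.

Then $x_i^*\le\min\{p,1/i\}$. Splitting the sum at $i=\lceil1/p\rceil$ gives
$$\sum_i\frac{x_i^*}i\le3p\ln\frac ep\le3Q\ln\frac eQ+\frac{3\ln(en)}n.$$
Apply Theorem 4.4 with the function of Lemma 3.5. ■

## 5 The case when $c=0$

Let $\nu$ be a probability law on $\mathbb R$, and let $p_1\ge p_2\ge\cdots$ be the masses of its atoms. Put $q_0=0$ and $q_i=p_1+\dots+p_i$, and define
$$\alpha(\nu)=2-2\sum_i\int_{q_{i-1}}^{q_i}\ln\frac{q_i}u\,du.$$
If $\nu$ is purely atomic, this equals $2\sum_ip_i\ln(1/q_i)$. In general, $\ln(q_i/u)\ge1-u/q_i$ gives
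$$\alpha(\nu)\le2-\sum_i\frac{p_i^2}{q_i}.\tag{15}$$

Our examples exploit the stability of the maximum, as min-wise hashing does [7].

**Lemma 5.1** *For every $\nu$ and $m$, there is a random variable on $[0,1]^m$ with law $\nu$ which is weakly difference-bounded by $(0,\alpha(\nu)/m)$.*

**Proof:** The variable $R=(\max_k\omega_k)^m$ is uniform on $[0,1]$. Let $X$ be a function of $R$ with law $\nu$ which takes the $i$th atom as its value on $(q_{i-1},q_i]$. Put $\bar R=q_i$ on that interval, and $\bar R=R$ outside all such intervals.

If $X^{(k)}\ne X$ and $R^{(k)}>R$, then the new coordinate exceeds $\bar R^{1/m}$. By the symmetry between $\omega$ and $\omega^{(k)}$,
$$\Pr(X\ne X^{(k)})\le2\,\mathbf E\left(1-\bar R^{1/m}\right)\le\frac2m\,\mathbf E\ln\frac1{\bar R}=\frac2m\left(1-\mathbf E\ln\frac{\bar R}R\right)=\frac{\alpha(\nu)}m.\qquad■$$

**Note 5.2** We can now justify Note 1.8. Multiplying $X$ by a large constant preserves the conclusion of Lemma 5.1 and makes any fixed $\tau$ negligible.

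1. Let $\nu$ have one atom, of mass $1-\alpha/2$, and be uniform on an interval otherwise. Then $\alpha(\nu)=\alpha$ and $\Pr(X=X')=(1-\alpha/2)^2$.
2. Let $\nu$ have two atoms, of masses $\rho(\alpha)$ and $1-\rho(\alpha)$. Then $\alpha(\nu)=\alpha$, and the first atom is a median.
3. Let $\nu$ give masses $\frac12-\varepsilon$, $2\varepsilon$, $\frac12-\varepsilon$ to the points $-1,0,1$. The only median is 0, and $\alpha(\nu)\to\ln2$ as $\varepsilon\to0$.
4. Let $\nu$ be uniform on $n$ points. Then $Q=1/n$, and (15) gives $\alpha(\nu)\le2-(\ln n)/n$.

We can also fix the law and ask for the least total influence. For two-valued functions we obtain its exact asymptotic value. For every law, we obtain its distance from 2 up to a constant factor.

**Theorem 5.3** *Let $X$ have law $\nu$, and suppose that $\delta_k=\Pr(X\ne X^{(k)})\le\delta\le\frac12$ for all $k$.*

1. *If $X$ is the indicator of an event of probability $p$, then $\alpha(\nu)=2\beta(p)$, and*
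$$\sum_k\delta_k\ge2\beta(p)-\frac C{\ln(1/\delta)}.$$
2. *In general, $\alpha(\nu)\le2-\frac12\sum_ip_i/i$, and*
$$\sum_k\delta_k\ge2-C\sum_i\frac{p_i}i-\frac C{\ln(1/\delta)}.$$

**Proof:** For the lower bounds we may assume that $\delta$ is small and that $\sum_k\delta_k\le2$. We use Corollary 4.3 with $\kappa=3\delta/2$, $\epsilon=0$ and $Y=e_{f(X)}$, for a labelling $f$.

*Proof of Part 1:* Label the two values separately and use Lemma 3.1, which gives $1-A(\mathbf EY)=\beta(p)$. The value of $\alpha(\nu)$ follows from its definition. □

*Proof of Part 2:* Let $n=\lfloor\kappa^{-1/4}\rfloor$, and set $p_i=0$ if there are fewer than $i$ atoms. For $i\le n$, give the $i$th atom the label $i$. Cut the rest of the line into countably many Borel sets of mass at most $1/n$, and give each in turn the lightest label. Then $x_i^*\le p_i+2/n$, and Lemma 3.5 gives the lower bound.

For the bound on $\alpha(\nu)$, note that $\sum_iq_i/i^2\le2\sum_ip_i/i$. By Cauchy–Schwarz,
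$$\left(\sum_i\frac{p_i}i\right)^2\le\sum_i\frac{p_i^2}{q_i}\cdot\sum_i\frac{q_i}{i^2}\le2\sum_i\frac{p_i^2}{q_i}\cdot\sum_i\frac{p_i}i.$$
Now apply (15). ■

## 6 Open questions

**Question 6.1** Is the construction of Lemma 5.1 asymptotically optimal for every law?

That is, must $\sum_k\delta_k\ge\alpha(\nu)-o(1)$ as $\max_k\delta_k\to0$? We have proved this for laws on two points, and for laws with at most one atom. A positive answer would give the exact form of Theorem 1.7. It would need a new idea, since $1-\alpha(\cdot)/2$ is not admissible on $\Sigma_3$: Inequality (2) fails for $y=(0,\frac13,\frac23)$ and suitable $x$ near $(\frac13,\frac13,\frac13)$.

**Question 6.2** For a given $m$, what is the least $\delta$ for which an atomless $X$ can be weakly difference-bounded by $(0,\delta)$?

Theorem 1.5 places it between $(2-C/\ln m)/m$ and $2/(m+1)$, once its proof is read before squaring. We do not know whether the logarithmic error is needed. The maximum is not always optimal. For $m=2$, let $X=\omega_1$ if $\omega_1<(3-\sqrt5)/2$, and $X=1+\omega_2$ otherwise. This gives $\delta=(\sqrt5-1)/2<2/3$.

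**Question 6.3** What are the optimal bounds when $\tau/(c\sqrt m)$ stays bounded?

Our theorems are sharp when this ratio tends to infinity, so that only the rare large jumps matter. At a fixed ratio, they compete with the Gaussian fluctuations of Theorem 1.1.
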